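# Minimal Coercivity and Compactness Conditions for Angle-Bounded Variational Inequalities in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for variational inequalities combine a coercivity condition with weak compactness, usually supplied by reflexivity. We determine the role of each hypothesis, in an arbitrary real Banach space, for angle-bounded maps. This class contains all 3-cyclically monotone maps. Our main result extends James' theorem to it: if an angle-bounded map is onto the dual space, then every bounded closed convex subset of its domain is weakly compact. In particular, the space is reflexive if the domain has an interior point. We also consider upper hemicontinuous angle-bounded maps on a closed convex set which have nonempty, convex, w\*-compact values and are bounded on bounded sets. For these, coercivity alone is equivalent to the existence of a bounded sequence of approximate solutions, and to the absence of an approximate exceptional family of elements. Both results fail for monotone maps, so three is the exact order of cyclic monotonicity that they require.

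**Key Words.** Variational inequalities, angle-bounded maps, cyclic monotonicity, coercivity conditions, James' theorem, exceptional families of elements.

## 1 Introduction

A variational inequality problem (VIP) on an unbounded set is normally solved in two steps. Weak compactness gives a solution on a bounded part of the set, and a coercivity condition shows that it solves the whole problem. One would like to know whether these two hypotheses are necessary.

For coercivity the answer is well understood in reflexive spaces. Crouzeix (Ref. 1) and Daniilidis and Hadjisavvas (Ref. 2) treated pseudomonotone problems with bounded solution sets. Bianchi, Hadjisavvas and Schaible (Ref. 3) proved that, under mild regularity assumptions, the condition (C) recalled below is necessary and sufficient for a pseudomonotone VIP to be solvable. They also obtained quasimonotone counterparts and, in Hilbert space, identified the exceptional families of Smith and Isac (Refs. 4, 5) with solutions of truncated problems. Their existence results take compactness for granted, and this leaves two questions. Is compactness necessary as well? And what does coercivity yield without it?

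When the map is a subdifferential, there are classical answers. James' theorem (Ref. 6) says that a bounded closed convex set is weakly compact if every VIP on it with a constant map is solvable. Orihuela and Ruiz Galán (Ref. 7), Saint Raymond (Ref. 8) and Moors (Ref. 9) extended it to surjective subdifferentials; see also Ref. 10. Orihuela and Ruiz Galán raised the question of an extension to monotone maps, and a related question is Problem 3.22 of Ref. 11. Without compactness, the principles of Brøndsted and Rockafellar (Ref. 12) and of Ekeland (Ref. 13) give approximate solutions. All these results work with a potential. For general monotone maps, Gossez (Ref. 14) showed that even approximate solutions may fail to exist.

We show that a potential is not needed and that an inequality on triples of points suffices. Our results hold for the angle-bounded maps of Brezis and Browder (Ref. 15), and hence for all 3-cyclically monotone maps. To our knowledge they are new for both classes. Examples 4.1 and 5.1 show that they fail for continuous linear monotone maps. They therefore cannot be extended to the pseudomonotone or quasimonotone maps of Ref. 3.

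Section 2 fixes the notation. In Section 3 we prove the property that replaces a potential: on a bounded convex set, a bounded angle-bounded map admits no infinite sequence of points ranked with a uniform margin. The proof averages the map over random convex combinations. Its iterated limits are a form of the spreading models of Brunel and Sucheston (Ref. 16), and its coupling of samples is the Poisson representation used by Li and El Gamal (Ref. 17).

In Section 4 we derive a variational principle. We use it to show that, for upper hemicontinuous angle-bounded maps which have nonempty, convex, w\*-compact values and are bounded on bounded sets, (C) is the minimal condition for a bounded sequence of approximate solutions to exist. Section 5 contains the extension of James' theorem, which needs no continuity, boundedness or maximality assumption. It yields necessary and sufficient conditions for solvability under constant perturbations.

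## 2 Notation and Preliminary Results

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$, and $B$, $B^*$ are the closed unit balls of $X$, $X^*$. For a closed convex set $K\subseteq X$ we put $K_r=K\cap rB$ and denote the normal cone map by $N_K$.

A map $T:X\rightrightarrows X^*$ is *angle-bounded* if there is $\sigma\ge1$ such that

$$\langle x^*-z^*,z-y\rangle\le\sigma\langle x^*-y^*,x-y\rangle \tag{1}$$

whenever $x^*\in T(x)$, $y^*\in T(y)$, $z^*\in T(z)$. For $\sigma=1$ this reads

$$\langle x^*,z-x\rangle+\langle z^*,y-z\rangle+\langle y^*,x-y\rangle\le0,$$

which is 3-cyclic monotonicity. Thus subdifferentials of convex functions, including $N_K$, are angle-bounded. So are many maps without a potential, for instance all strongly monotone Lipschitz maps.

Taking $z=y$ in (1) shows that angle-bounded maps are monotone. Interchanging $x$ and $y$ shows that $T^{-1}:X^*\rightrightarrows X^{**}$ is angle-bounded together with $T$. The class is also stable under restrictions, selections, sums, positive multiples, addition of constants, and the passage to $p\mapsto L^*T(x_0+Lp)$ for a bounded linear $L$. We use these facts freely.

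Given $T:K\rightrightarrows X^*$ and $f\in X^*$, let $S(f)$ be the solution set of the problem

(VIP) find $x\in K$ for which some $x^*\in T(x)$ satisfies $\langle x^*-f,z-x\rangle\ge0$ for all $z\in K$.

Thus $S=(T+N_K)^{-1}$. An *approximating sequence* for $f$ is a sequence $x_k\in S(f_k)$ with $\|f_k-f\|\to0$. The coercivity condition is

(C) $\exists n\in\mathbb N:\ \forall x\in K\setminus K_n,\ \exists y\in K_n$ such that $\langle x^*,x-y\rangle\ge0$ for all $x^*\in T(x)$.

A map is upper hemicontinuous if it is upper semicontinuous on each line segment, with the w\*-topology on $X^*$. We will refer to the assumption

(A) $K$ is nonempty, closed and convex, and $T:K\rightrightarrows X^*$ is angle-bounded and upper hemicontinuous, with nonempty, convex, w\*-compact values.

The next statement follows from Proposition 2.1 and the proofs of Theorems 3.1 and 3.2 in Ref. 3, where reflexivity serves only to make the sets $K_r$ weakly compact.

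**Proposition 2.1** Assume (A) and let $f\in X^*$.

(i) A point $x\in K$ lies in $S(f)$ if and only if $\langle z^*-f,z-x\rangle\ge0$ for all $z\in K$, $z^*\in T(z)$.

(ii) If $S(f)\ne\emptyset$, then $T-f$ satisfies (C). The converse holds if every $K_r$ is weakly compact.

We also need three classical facts.

**Proposition 2.2** (i) (Sion, Ref. 18.) Let $D\subseteq X^*$ be nonempty, convex and w\*-compact, and let $E\subseteq X$ be convex. If $\max_{x^*\in D}\langle x^*,z\rangle\ge0$ for each $z\in E$, then some $x^*\in D$ is nonnegative on $E$.

(ii) (Rockafellar, Ref. 19.) A monotone map on a Banach space is bounded on a neighborhood of each interior point of its domain.

(iii) (Fan, Ref. 20.) To each point $v$ of a Hausdorff topological vector space assign a closed set $P(v)$, at least one of these sets being compact. If $\operatorname{co}\{v_1,\dots,v_m\}\subseteq\bigcup_iP(v_i)$ for all finite families, then $\bigcap_vP(v)\ne\emptyset$.

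## 3 An Asymptotic Property of Angle-Bounded Maps

Let $\mathcal D$ be the set of increasing $C^\infty$ diffeomorphisms of $[0,1]$. We write $F_*\mu$ for the image of a measure $\mu$ under $F$, and $\|\mu\|$ for its total variation norm. Let $U_1,U_2,\dots$ be independent and uniformly distributed on $(0,1)$, and define the random probability measures

$$\mu_N=\frac1{\lambda_N}\sum_{n=1}^N\frac1n\,\delta_{U_n},\qquad \lambda_N=\sum_{n=1}^N\frac1n .$$

The harmonic weights are chosen so that a smooth reweighting of the atoms has almost the same effect, in distribution, as a displacement which preserves their order.

**Lemma 3.1** On one probability space there are random probability measures $\mu_N^F$, for $N\in\mathbb N$ and $F\in\mathcal D$, such that $F_*\mu_N^F$ is distributed as $\mu_N$ and

$$\lim_{N\to\infty}\mathbb E\,\Big\|\mu_N^G-\frac{G'}{F'}\,\mu_N^F\Big\|=0\qquad\text{for all }F,G\in\mathcal D. \tag{2}$$

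**Proof.** Let $\Pi$ be a Poisson point process on $(0,1)\times(0,\infty)$ with Lebesgue intensity. List its points by increasing second coordinate. The first coordinates are then independent and uniform, and the $n$th second coordinate divided by $n$ tends to 1 almost surely.

For $F\in\mathcal D$, the bijection $(t,s)\mapsto(F(t),s/F'(t))$ of the strip preserves Lebesgue measure, and hence the law of $\Pi$. For $\omega=(t,s)\in\Pi$, let $n_F(\omega)$ be the rank of $\omega$ when $\Pi$ is listed by increasing $s/F'(t)$. Put

$$\mu_N^F=\frac1{\lambda_N}\sum_{\substack{\omega=(t,s)\in\Pi\\ n_F(\omega)\le N}}\frac{\delta_t}{n_F(\omega)} .$$

Then $F_*\mu_N^F$ is distributed as $\mu_N$. Almost surely, $n_F(\omega)F'(t)/s\to1$ as $\omega$ leaves the finite subsets of $\Pi$.

Fix $F,G$. It follows that, almost surely, $n_F/n_G-G'(t)/F'(t)\to0$, and in particular $c=\sup_\omega n_F/n_G$ is finite. The norm in (2), multiplied by $\lambda_N$, is at most

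$$\sum_{n_F\le N}\frac1{n_F}\Big|\frac{n_F}{n_G}-\frac{G'(t)}{F'(t)}\Big|+\sum_{n_G\le N<n_F}\frac1{n_G}+\sum_{n_F\le N<n_G}\frac1{n_G}.$$

The first sum is $o(\lambda_N)$. The other two have at most $N$ terms each, bounded by $c/N$ and $1/N$ respectively. So the norm tends to 0 almost surely. Since it never exceeds $1+\max G'/F'$, (2) follows. □

**Lemma 3.2** Let $g\in L^\infty(0,1)$ and $\sigma\ge1$. Suppose that, for all $F_1,F_2,F_3\in\mathcal D$, the numbers $b_{ij}=\int_0^1g\,(F_j\circ F_i^{-1})'$ satisfy

$$b_{13}-b_{12}-b_{33}+b_{32}\le\sigma\,(b_{11}-b_{12}-b_{21}+b_{22}). \tag{3}$$

Then $g$ is constant almost everywhere.

**Proof.** Let $\Lambda(\phi)=-\int g\phi'$, for $\phi\in C_c^\infty(0,1)$, be the distributional derivative of $g$. Take $F_i=\mathrm{id}+\delta h_i$ with $h_i\in C_c^\infty(0,1)$ and $\delta$ small. In the $C^1$ norm,

$$F_j\circ F_i^{-1}=\mathrm{id}+\delta(h_j-h_i)\circ F_i^{-1}=\mathrm{id}+\delta(h_j-h_i)-\delta^2h_i(h_j-h_i)'+O(\delta^3).$$

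Hence

$$b_{ij}=\int g-\delta\Lambda(h_j-h_i)+\delta^2\Lambda\big(h_i(h_j-h_i)'\big)+O(\delta^3).$$

The terms of order 0 and 1 cancel on each side of (3). With $h_1=u$, $h_2=-v$, $h_3=0$, the terms of order 2 give

$$\Lambda(uv')\le\sigma\Lambda\big((u+v)(u+v)'\big)\qquad\text{for all }u,v\in C_c^\infty(0,1).$$

Let $a\in C_c^\infty(0,1)$ and $k\in\mathbb R$. Apply this inequality to $(u,v)=(a\cos kt,\,a\sin kt)$ and to $(u,v)=(-a\sin kt,\,a\cos kt)$. Adding the two results, we obtain

$$k\Lambda(a^2)\le\sigma\Lambda\big((a^2)'\big).$$

Since $k$ is arbitrary, $\Lambda(a^2)=0$. By polarization, $\Lambda$ vanishes on products of two test functions, and every test function is such a product. Thus $\Lambda=0$. □

We can now prove the property on which the rest of the paper is based.

**Theorem 3.1** Let $K\subseteq X$ be bounded and convex, and let $T:K\to X^*$ be angle-bounded with bounded range. Let $x_k\in K$, and let $\ell_k$ be uniformly bounded affine functions on $K$ such that

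$$\ell_k(w)\le\langle T(w),w-x_k\rangle\qquad\text{for all }w\in K,\ k\in\mathbb N. \tag{4}$$

Then $\inf_{j<k}\ell_k(x_j)\le0$ and $\inf_{j>k}\ell_k(x_j)\le0$, the infima being taken over pairs $(j,k)$.

**Proof.** Suppose that one of the infima equals $\gamma>0$. Let $\kappa$ bound all the numbers $|\ell_k(w)|$ and $|\langle T(w),x\rangle|$ with $w,x\in K$.

*Step 1: an order-invariant model.* Fix a free ultrafilter on $\mathbb N$. Attach an integer variable $k_t$ to each $t\in(0,1)$. For a bounded function of $k_{t_1},\dots,k_{t_m}$, where $t_1<\dots<t_m$, let $\operatorname{Lim}$ be the iterated ultrafilter limit $\lim_{k_{t_1}}\cdots\lim_{k_{t_m}}$ if $\gamma$ is the first infimum. Otherwise take the limits in the reverse order.

The operation $\operatorname{Lim}$ is linear and positive. It is not affected by adding variables on which the function does not depend. In both cases,

$$\operatorname{Lim}\ell_{k_t}(x_{k_s})\ge\gamma\qquad\text{for }s<t.$$

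For finitely supported probability measures $\mu,\nu$ on $(0,1)$, put $x_\mu=\sum_s\mu(\{s\})x_{k_s}$ and

$$\tau(\mu,t)=\operatorname{Lim}\langle T(x_\mu),x_{k_t}\rangle,\qquad b(\mu,\nu)=\int\tau(\mu,t)\,d\nu(t)=\operatorname{Lim}\langle T(x_\mu),x_\nu\rangle .$$

Then $|\tau|\le\kappa$, and

$$\tau(F_*\mu,F(t))=\tau(\mu,t) \tag{5}$$

for every increasing bijection $F$ of $(0,1)$. By (1), the numbers $b_{ij}=b(\nu_i,\nu_j)$ satisfy (3) for any three such measures $\nu_1,\nu_2,\nu_3$. By (4) with $w=x_\mu$,

$$b(\mu,\mu)-\tau(\mu,t)\ge(\gamma+\kappa)\,\mu((0,t))-\kappa. \tag{6}$$

*Step 2: averaging.* For fixed $N$, the random values of $\tau$ and $b$ used below depend only on the relative order of finitely many random points, so they are measurable. For $\phi\in C[0,1]$,

$$\Big|\mathbb E\int\tau(\mu_N,t)\phi(t)\,d\mu_N(t)\Big|\le\kappa\int_0^1|\phi| .$$

Hence there is $g_N\in L^\infty(0,1)$, with $\|g_N\|_\infty\le\kappa$, such that

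$$\mathbb E\int\tau(\mu_N,t)\phi(t)\,d\mu_N(t)=\int_0^1g_N\phi\qquad\text{for all }\phi\in C[0,1]. \tag{7}$$

From now on let $N$ run through a subsequence along which $g_N$ has a w\*-limit $g$. For $F,G\in\mathcal D$, relations (2), (5) and (7) give

$$\mathbb E\,b(\mu_N^F,\mu_N^G)=\mathbb E\int\tau(\mu_N^F,t)\frac{G'(t)}{F'(t)}\,d\mu_N^F(t)+o(1)=\int_0^1g_N\,(G\circ F^{-1})'+o(1).$$

Apply (3) to $\nu_i=\mu_N^{F_i}$, take expectations and pass to the limit. This shows that $g$ satisfies the hypothesis of Lemma 3.2. Hence $g$ is constant.

*Step 3: the contradiction.* Let $\phi\ge0$ be continuous on $[0,1]$ with $\int\phi=1$, and put $q_N=\lambda_N^{-2}\sum_{n\le N}n^{-2}$, so that $q_N\to0$. The variable $\int\phi\,d\mu_N$ has mean 1 and variance $O(q_N)$. Therefore

$$\mathbb E\Big[b(\mu_N,\mu_N)\int\phi\,d\mu_N\Big]=\int_0^1g_N+o(1).$$

By independence,

$$\mathbb E\int\mu_N((0,t))\,\phi(t)\,d\mu_N(t)=(1-q_N)\int_0^1t\phi(t)\,dt .$$

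Integrate (6), with $\mu=\mu_N$, against $\phi\,d\mu_N$, take expectations and pass to the limit. We get

$$0=\int_0^1g-\int_0^1g\phi\ \ge\ (\gamma+\kappa)\int_0^1t\phi(t)\,dt-\kappa .$$

The right side is positive if $\phi$ is supported close enough to 1, a contradiction. □

## 4 Coercivity Conditions and Exceptional Families without Compactness

For $T:K\rightrightarrows X^*$, consider the gap function of the Minty problem,

$$\Gamma_T(x)=\sup\{\langle z^*,x-z\rangle:\ z\in K,\ z^*\in T(z)\}.$$

**Lemma 4.1** Let $K$ be nonempty, bounded and convex, and let $T:K\rightrightarrows X^*$ be angle-bounded with nonempty values and bounded range. Then $\inf_K\Gamma_T=0$.

**Proof.** Clearly $\Gamma_T\ge0$. Suppose that $\Gamma_T>\gamma>0$ on $K$. Choose $x_1\in K$ and $x_1^*\in T(x_1)$, and put $\ell_1(w)=\langle x_1^*,w-x_1\rangle$.

Given $x_1,\dots,x_{k-1}$, their convex hull $P$ is compact. It is therefore covered by finitely many sets $\{w:\langle z_i^*,w-z_i\rangle>\gamma\}$ with $z_i^*\in T(z_i)$. By the minimax theorem, some convex combination

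$$\ell_k(w)=\sum_i\alpha_i\langle z_i^*,w-z_i\rangle$$

is at least $\gamma$ on $P$. Put $x_k=\sum_i\alpha_iz_i$.

The functions $\ell_k$ are uniformly bounded on $K$, and by monotonicity they satisfy (4) for any selection of $T$. Since $\ell_k(x_j)\ge\gamma$ for $j<k$, this contradicts Theorem 3.1. □

Completeness turns the lemma into a variational principle. The iteration is in the spirit of Borwein and Preiss (Ref. 21).

**Theorem 4.1** Let $K$ be nonempty, bounded, closed and convex, and let $T:K\rightrightarrows X^*$ be angle-bounded with nonempty values and bounded range. For every $\varepsilon>0$ there is $x\in K$ such that

$$\langle z^*,z-x\rangle\ge-\varepsilon\|z-x\|\qquad\text{for all }z\in K,\ z^*\in T(z). \tag{8}$$

If (A) also holds, then $x\in S(f)$ for some $f$ with $\|f\|\le\varepsilon$.

**Proof.** Let $\varepsilon_k=2^{-k-1}\varepsilon$ and $T_0=T$. Using Lemma 4.1, choose recursively $x_k\in K$ and maps $T_k$ on $K$ with

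$$\Gamma_{T_k}(x_k)\le2^{-k}\varepsilon_k,\qquad T_{k+1}=T_k+\varepsilon_k\,\partial\|\cdot-x_k\| .$$

Let $w=(x_k+x_{k+1})/2$ and $w^*\in T_k(w)$. Testing the two gap functions at $w$ gives

$$\langle w^*,x_k-w\rangle\le2^{-k}\varepsilon_k,\qquad\langle w^*,x_{k+1}-w\rangle+\tfrac12\varepsilon_k\|x_{k+1}-x_k\|\le2^{-k}\varepsilon_k .$$

By addition, $\|x_{k+1}-x_k\|\le2^{2-k}$. So $x_k$ converges to some $x\in K$.

Each $z^*\in T(z)$ is within $\varepsilon$ of an element of $T_k(z)$. Thus $\langle z^*,x_k-z\rangle\le2^{-k}\varepsilon_k+\varepsilon\|x_k-z\|$, and (8) follows.

Now assume (A). Apply (8) at the points $x+t(z-x)$ and let $t\downarrow0$. Upper hemicontinuity gives

$$\max\{\langle v,z-x\rangle:\ v\in T(x)+\varepsilon B^*\}\ge0\qquad\text{for each }z\in K.$$

Proposition 2.2(i) completes the proof. □

Since functionals need not attain their norms, the notion of an exceptional family has to be relaxed slightly.

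**Definition 4.1** Let $0\le\varepsilon<1$. A family $\{x_r\}_{r>r_0}\subseteq K$ is *$\varepsilon$-exceptional* if $\|x_r\|\to\infty$ as $r\to\infty$ and, for each $r$, there is $v_r\in X^*\setminus\{0\}$ with

$$x_r\in S(-v_r),\qquad\langle v_r,x_r\rangle\ge(1-\varepsilon)\|v_r\|\,\|x_r\| .$$

In a Hilbert space, if $\varepsilon=0$ and $x_r\ne0$, the inequality says that $v_r$ is a positive multiple of $x_r$. For a cone $K$ we then recover the exceptional families of Refs. 3–5.

**Theorem 4.2** Assume (A), let $T$ be bounded on bounded sets, and let $0<\varepsilon<1$. The following are equivalent:

(a) $T$ satisfies (C);

(b) there is no $\varepsilon$-exceptional family;

(c) there is a bounded approximating sequence for $f=0$.

**Proof.** (a) ⇒ (b). Suppose that such a family exists, and take $n$ from (C). Choose $r$ with $(1-\varepsilon)\|x_r\|>n$, and let $y\in K_n$ correspond to $x_r$ in (C). For a suitable $x_r^*\in T(x_r)$,

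$$0\le\langle x_r^*+v_r,y-x_r\rangle\le\langle v_r,y-x_r\rangle\le\|v_r\|\big(n-(1-\varepsilon)\|x_r\|\big)<0,$$

which is absurd.

(b) ⇒ (c). Suppose that (c) fails, and fix $r>\operatorname{dist}(0,K)$. There is $\delta>0$ such that $S(f)\cap K_r=\emptyset$ whenever $\|f\|\le\delta$. Put $\eta=\varepsilon\delta/2$. Theorem 4.1, applied on $K_r$, gives $x_r\in K_r$ and $f\in\eta B^*$ with

$$f\in T(x_r)+N_{K_r}(x_r)=T(x_r)+N_K(x_r)+N_{rB}(x_r).$$

The sum rule for normal cones applies because $K$ meets the interior of $rB$. So $x_r\in S(-v_r)$, where $v_r=u-f$ for some $u$ with $\langle u,x_r\rangle=r\|u\|$.

By the choice of $\delta$ we have $\|v_r\|>\delta$. Hence $u\ne0$, $\|x_r\|=r$, and

$$\langle v_r,x_r\rangle\ge r(\|u\|-\eta)\ge r(\|v_r\|-2\eta)\ge(1-\varepsilon)r\|v_r\| .$$

Thus $\{x_r\}$ is $\varepsilon$-exceptional.

(c) ⇒ (a). Let $x_k\in S(f_k)\cap K_{n-1}$ with $f_k\to0$. Suppose that (C) does not hold with this $n$. By Proposition 2.2(i), there are $x\in K$ and $x^*\in T(x)$ such that $\langle x^*,y-x\rangle\ge0$ for all $y\in K_n$. By Proposition 2.1(i), $\limsup_k\langle x^*,x_k-x\rangle\le0$.

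Given $z\in K$, put $t=1/(1+\|z\|)$ and take $y=(1-t)x_k+tz\in K_n$. Letting $k\to\infty$ gives $\langle x^*,z-x\rangle\ge0$. So $x\in S(0)$, and (C) holds, with another $n$, by Proposition 2.1(ii). □

We do not know whether the boundedness assumption on $T$ can be dropped in Theorems 4.1 and 4.2. Angle-boundedness cannot be weakened to monotonicity, as the well-known tail operator shows (see Ref. 22, Example 2.3).

**Example 4.1** Let $X=\ell_1$, $K=\{x\ge0:\sum_nx_n=1\}$ and $(Tx)_n=\sum_{k\ge n}x_k$. Since

$$\langle Tx,x\rangle=\tfrac12\Big(\sum_nx_n\Big)^2+\tfrac12\sum_nx_n^2\qquad(x\in\ell_1), \tag{9}$$

$T$ is monotone. Condition (C) holds because $K$ is bounded. Let $e_n$ be the unit vectors. If $x\in S(f)$, then

$$2\|f\|\ge\langle f,x-e_n\rangle\ge\langle Tx,x-e_n\rangle\ge\tfrac12-(Tx)_n .$$

Letting $n\to\infty$ gives $\|f\|\ge1/4$, so (c) fails.

**Remark 4.1** One cannot take $\varepsilon=0$ in Theorem 4.2 in any nonreflexive space. Let $K=X$ and $T\equiv-f$, where $f$ does not attain its norm. Then (C) fails. There is also no 0-exceptional family, since $v_r$ would have to equal $f$.

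## 5 Necessity of Compactness

For a sequence $(f_n)$ in $B^*$ and an infinite set $I\subseteq\mathbb N$, let

$$H(I)=\Big\{h\in X^*:\ \langle h,x\rangle\le\limsup_{n\in I}\langle f_n,x\rangle\ \text{ for all }x\in X\Big\}.$$

This is a convex subset of $B^*$. It is nonempty, since it contains the w\*-cluster points of $(f_n)_{n\in I}$. Its elements also satisfy $\langle h,x\rangle\ge\liminf_{n\in I}\langle f_n,x\rangle$, and $H(J)\subseteq H(I)$ when $J\setminus I$ is finite. With the closure taken in norm, put

$$E=\overline{\operatorname{co}}\{f_n\}-H(\mathbb N).$$

The first lemma is a standard construction (Refs. 6, 23).

**Lemma 5.1** Let $C_1,C_2,\dots$ be contained in a bounded subset of $X$, and let $\xi\in X^{**}\setminus X$ belong to the w\*-closure of each $C_k$. Then there are $\theta>0$, points $x_k\in C_k$ and a sequence $(f_n)$ in $B^*$ such that $\liminf_k\langle e,x_k\rangle\ge\theta$ for all $e\in E$.

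**Proof.** Let $0<\theta<\operatorname{dist}(\xi,X)$. The norm of $\xi$ on the annihilator of a finite-dimensional subspace $Y\subseteq X$ is $\operatorname{dist}(\xi,Y)>\theta$. So we can choose recursively $f_k\in B^*$ vanishing at $x_1,\dots,x_{k-1}$ with $\xi(f_k)>\theta$, and then $x_k\in C_k$ with $\langle f_n,x_k\rangle>\theta$ for all $n\le k$.

Every $h\in H(\mathbb N)$ vanishes at all the $x_k$. Since $(x_k)$ is bounded, $\liminf_k\langle f,x_k\rangle\ge\theta$ for every $f\in\overline{\operatorname{co}}\{f_n\}$. □

The next proof follows the plan of the arguments of Pryce and Simons (Refs. 23, 24). Where they nearly maximize or minimize a convex function, we use Theorems 3.1 and 4.1.

**Proposition 5.1** Let $M:2B^*\to X$ have bounded range and be angle-bounded as a map into $X^{**}$. Then, for every sequence $(f_n)$ in $B^*$,

$$\inf_{e\in E}\ \langle e,M(e/2)\rangle\le0 .$$

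**Proof.** Suppose that the infimum is $\theta>0$. Write $|p|$ for the norm of $\ell_1$, and let $\Sigma=\{p\in\ell_1:p\ge0,\ |p|\le1\}$. For $h\in H(\mathbb N)$ define $L_h:\ell_1\to X^*$ by $L_hp=\sum_np_n(f_n-h)$. For $p\in\Sigma$ put

$$a_h(p)=M(L_hp)\in X,\qquad m_h(p)=L_h^*a_h(p)\in\ell_\infty .$$

The maps $m_h$ are angle-bounded and uniformly bounded. Fix a countable dense subset $Q$ of $\Sigma\setminus\{0\}$.

*Step 1. There is an infinite set $J$ such that*

$$\langle h-h',a_h(p)\rangle\le0\qquad\text{for all }h,h'\in H(J),\ p\in Q. \tag{10}$$

By a diagonal argument, it suffices to fix $p\in Q$, $\gamma>0$ and an infinite set $I_1$, and to find an infinite $I\subseteq I_1$ for which the left side of (10) is at most $\gamma$ whenever $h,h'\in H(I)$.

Suppose that there is no such $I$. Given $I_k$, choose $h_k,h_k'\in H(I_k)$ with $\langle h_k-h_k',a_k\rangle>\gamma$, where $a_k=a_{h_k}(p)$. Then

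$$I_{k+1}=\{n\in I_k:\ \langle h_k-f_n,a_k\rangle>\gamma\}$$

is infinite. Continuing in this way, we obtain $\langle h_k-h_j,a_k\rangle\ge\gamma$ for all $j>k$.

Put $y_k=L_{h_k}p$ and $\ell_k(y)=\langle y-y_k,a_k\rangle$. Monotonicity gives $\ell_k(y)\le\langle y-y_k,M(y)\rangle$ on $2B^*$. For $j>k$ we have $y_j-y_k=|p|(h_k-h_j)$, and so $\ell_k(y_j)\ge|p|\gamma$. This contradicts Theorem 3.1, applied in the space $X^*$.

*Step 2. For all $h,h'\in H(J)$ and $p,q\in\Sigma$,*

$$\langle m_h(p)-m_{h'}(q),p-q\rangle\ge0 . \tag{11}$$

Put $y=L_hp$ and $y'=L_{h'}q$. Then

$$L_h(p-q)=y-y'+|q|(h-h'),\qquad L_{h'}(p-q)=y-y'+|p|(h-h').$$

By monotonicity of $M$,

$$\langle m_h(p)-m_{h'}(q),p-q\rangle\ge|q|\langle h-h',a_h(p)\rangle-|p|\langle h-h',a_{h'}(q)\rangle . \tag{12}$$

For $0<t<1$ let $h_t=(1-t)h+th'$. Applying (10) to the pairs $(h_t,h)$ and $(h_t,h')$ gives

$$\langle h-h',a_{h_t}(r)\rangle=0\qquad\text{for all }r\in Q. \tag{13}$$

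Let $d=(p-q)/3$, and choose $r,r'\in Q$ within $t$ of $p-d$ and $q+d$ respectively. Each of $p-r$, $r-r'$ and $r'-q$ is within $2t$ of $d$. Now apply (12) to the three consecutive pairs in the list

$$(h,p),\quad(h_t,r),\quad(h_{1-t},r'),\quad(h',q).$$

Its right side is $O(t)$ for the first and last pairs. It is zero for the middle pair, by (13). Since the maps $m_h$ are uniformly bounded, replacing the three differences by $d$ costs $O(t)$. Adding the three inequalities, we find $\langle m_h(p)-m_{h'}(q),d\rangle\ge-O(t)$. Letting $t\downarrow0$ proves (11).

*Step 3.* Fix $h\in H(J)$ and write $m=m_h$. Let $\Delta_k$ be the closed convex set of probability vectors in $\ell_1$ supported in $J\cap[k,\infty)$, and let $\theta_k=\theta(1+2^{-k})/2$. Starting from $p^0=0$, we construct $p^k\in p^{k-1}+2^{-k}\Delta_k$, for $k\ge1$, such that

$$\langle m(p^k+sd),d\rangle\ge\theta_k\qquad\text{for all }d\in\Delta_k,\ 0<s\le2^{-k}. \tag{14}$$

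All the points involved lie in $\Sigma$, because $|p^k|=1-2^{-k}$.

At stage $k$ we know that

$$\langle m(p^{k-1}+2^{-k}d),d\rangle\ge\theta_{k-1}\qquad\text{for all }d\in\Delta_k. \tag{15}$$

For $k=1$ this comes from the definition of $\theta$, and for $k>1$ from the preceding case of (14). Apply Theorem 4.1 to the map $d\mapsto m(p^{k-1}+2^{-k}d)$ on $\Delta_k$, with $\varepsilon=(\theta_{k-1}-\theta_k)/2$. Let $\bar d$ be the resulting point and put $p^k=p^{k-1}+2^{-k}\bar d$.

For $d\in\Delta_k$ and $0<t<1$, let $d_t=(1-t)\bar d+td$ and $q_t=p^{k-1}+2^{-k}d_t$. By (8), $\langle m(q_t),d-\bar d\rangle\ge-2\varepsilon$. Since $d=d_t+(1-t)(d-\bar d)$, (15) yields $\langle m(q_t),d\rangle\ge\theta_k$. Moreover,

$$\langle m(p^k+sd)-m(q_t),\,p^k+sd-q_t\rangle\ge0 .$$

As $t\downarrow0$, we have $q_t\to p^k$ while $m(q_t)$ stays bounded. This gives (14).

*Step 4.* Let $p=\lim_kp^k$. Then $p=p^k+2^{-k}d^k$ with $d^k\in\Delta_k$. Put $g_k=\sum_nd^k_nf_n$, and let $h'$ be a w\*-cluster point of $(g_k)$. Since $d^k$ is supported in $J\cap[k,\infty)$, we have $h'\in H(J)$. By (11) and (14),

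$$\langle g_k-h',a_{h'}(p)\rangle=\langle m_{h'}(p),d^k\rangle\ge\langle m_h(p^k+2^{-k-1}d^k),d^k\rangle\ge\theta/2$$

for every $k\ge1$. Since $a_{h'}(p)$ belongs to $X$, this contradicts the choice of $h'$. □

We arrive at the main result. James' theorem is the special case $A=N_K$, with $K$ bounded, of part (ii).

**Theorem 5.1** Let $X$ be a real Banach space and let $A:X\rightrightarrows X^*$ be angle-bounded.

(i) Let $y$ be an interior point of the range of $A$. If $y_k\in A(x_k)$ and $\|y_k-y\|\to0$, then $(x_k)$ has a weakly convergent subsequence.

(ii) Suppose that $A$ is onto $X^*$. Then each set

$$W_R=\{x\in RB:\ A(x)\cap RB^*\ne\emptyset\},\qquad R>0,$$

is relatively weakly compact, and every bounded closed convex subset of the domain of $A$ is weakly compact. If the domain has an interior point, then $X$ is reflexive.

**Proof.** Let $M$ be a selection of $A^{-1}$ on the range of $A$. For $y$ interior to that range, define

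$$\overline M(y)=\bigcap_{\rho>0}\overline{\operatorname{co}}^{\,w^*}A^{-1}(y+\rho B^*)\subseteq X^{**}.$$

By Proposition 2.2(ii), this is a nonempty, convex, w\*-compact set.

(i) We first show that

$$\overline M(y)\subseteq X. \tag{16}$$

Suppose not. Choose $\rho>0$ such that $A^{-1}(y+2\rho B^*)$ is bounded, and apply Lemma 5.1 to the sets $C_k=\operatorname{co}A^{-1}(y+k^{-1}\rho B^*)$. Let $e\in E$. If $a\in A^{-1}(y+\rho w)$ with $\|w\|\le1/k$, then monotonicity gives

$$\langle e/2-w,\ M(y+\rho e/2)-a\rangle\ge0 .$$

Therefore $\langle e,M(y+\rho e/2)\rangle\ge\langle e,a\rangle-O(1/k)$, uniformly for $a\in C_k$. Taking for $a$ the points supplied by the lemma, we obtain $\langle e,M(y+\rho e/2)\rangle\ge\theta$ for all $e\in E$. This contradicts Proposition 5.1 for the map $v\mapsto M(y+\rho v)$, and (16) is proved.

A sequence $(x_k)$ as in (i) is bounded, and its w\*-cluster points in $X^{**}$ lie in $\overline M(y)$. By (16) it is relatively weakly compact, and the Eberlein–Šmulian theorem applies.

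(ii) Let $\overline A$ be the inverse of $\overline M$. By (16), it is a map from $X$ to $X^*$, and it extends $A$.

The map $\overline A$ is angle-bounded. Indeed, for fixed $x^*,y^*,z^*$, inequality (1) is linear and weakly continuous in $(x,y,z)$. It holds with an error $O(\rho)$ on

$$A^{-1}(x^*+\rho B^*)\times A^{-1}(y^*+\rho B^*)\times A^{-1}(z^*+\rho B^*),$$

and hence on the product of the closed convex hulls of these three sets. It remains to let $\rho\downarrow0$.

Since the sets $W_R$ increase with $R$, we may assume that $R>\|M(0)\|$. We claim that $\overline A+N_{RB}$ is onto. Fix $y\in X^*$, and for $v\in X^*$ put

$$P(v)=\{w\in X^*:\ \langle w-v,M(v)\rangle+R\|y-w\|\le R\|y-v\|\}.$$

These sets are w\*-closed, and $P(0)$ is bounded. If $w=\sum_i\alpha_iv_i$ is a convex combination, then

$$\sum_i\alpha_i\langle w-v_i,M(v_i)\rangle\le\sum_i\alpha_i\langle w-v_i,M(w)\rangle=0,\qquad\|y-w\|\le\sum_i\alpha_i\|y-v_i\| .$$

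So $w\in P(v_i)$ for some $i$. By Proposition 2.2(iii), some $w$ belongs to all the sets $P(v)$.

Let

$$Z=\{\zeta\in X^{**}:\ \|\zeta\|\le R,\ \zeta(y-w)=R\|y-w\|\},$$

which is the subdifferential of $R\|\cdot\|$ at $y-w$. For $d\in X^*$ and $t>0$, the relation $w\in P(w+td)$ reads

$$\langle d,M(w+td)\rangle\ge\frac Rt\big(\|y-w\|-\|y-w-td\|\big).$$

As $t\downarrow0$, the right side tends to $\min_{\zeta\in Z}\zeta(d)$, and the w\*-cluster points of $M(w+td)$ lie in $\overline M(w)$. Hence

$$\max_{a\in\overline M(w)}\langle d,a\rangle\ge\min_{\zeta\in Z}\zeta(d)\qquad\text{for all }d\in X^*.$$

By the separation theorem, the convex w\*-compact sets $\overline M(w)$ and $Z$ have a common point $a$. Then $a\in X$, $w\in\overline A(a)$ and $y-w\in N_{RB}(a)$. This proves the claim.

Let $M_R:X^*\to RB$ be a selection of $(\overline A+N_{RB})^{-1}$, and put $a_0=M_R(0)$. Suppose that $W_R$ is not relatively weakly compact. Lemma 5.1, applied with $C_k=W_R-a_0$, gives $\theta>0$, a sequence $(f_n)$ and points $x_k\in W_R$ such that

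$$\liminf_k\langle e,x_k-a_0\rangle\ge\theta\qquad\text{for all }e\in E.$$

Choose $x_k^*\in A(x_k)\cap RB^*$. Inequality (1) for $\overline A+N_{RB}$ yields, for $t>0$ and $e\in E$,

$$\langle te-x_k^*,\,x_k-a_0\rangle\le\sigma\langle te,\,M_R(te)-a_0\rangle .$$

The lower limit of the left side is at least $t\theta-2R^2$. With $t=4R^2/\theta$ we get

$$\langle e,M_R(te)-a_0\rangle\ge\frac\theta{2\sigma}\qquad\text{for all }e\in E.$$

This contradicts Proposition 5.1 for the map $v\mapsto M_R(2tv)-a_0$. So $W_R$ is relatively weakly compact.

Finally, let $D$ be a nonempty bounded closed convex subset of the domain of $A$. The weak closures of $W_1,W_2,\dots$ are weakly compact and cover $D$. By Baire's theorem, one of them contains a relative neighborhood of some $x\in D$. It then contains $x+t(D-x)$ for small $t>0$, so $D$ is weakly compact. If $D$ can be taken to be a ball, then $X$ is reflexive. □

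We can now state the minimal conditions for solvability under constant perturbations.

**Theorem 5.2** Assume (A).

(i) $S(f)\ne\emptyset$ for every $f\in X^*$ if and only if all the sets $K_r$ are weakly compact and $T-f$ satisfies (C) for every $f\in X^*$.

(ii) Let $T$ also be bounded on bounded sets, and let $U\subseteq X^*$ be open. Then $S(f)\ne\emptyset$ for every $f\in U$ if and only if, for every $f\in U$, the map $T-f$ satisfies (C) and each bounded approximating sequence for $f$ has a weakly convergent subsequence. In that case $S(f)$ is weakly compact for every $f\in U$.

**Proof.** The map $A=T+N_K$ is angle-bounded, its domain is $K$, and $A^{-1}=S$. In both parts, necessity follows from Theorem 5.1 and Proposition 2.1(ii). The latter also gives sufficiency in (i).

For sufficiency in (ii), Theorem 4.2, applied to $T-f$, provides a bounded sequence $x_k\in S(f_k)$ with $f_k\to f$. Along a subsequence, $x_k$ converges weakly to some $x\in K$. We may pass to the limit in the inequalities $\langle z^*-f_k,z-x_k\rangle\ge0$, so $x\in S(f)$ by Proposition 2.1(i).

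The same proposition shows that $S(f)$ is closed and convex. Its weak compactness follows from Theorem 5.1(i) with $y_k=f$. □

Monotonicity alone does not suffice in Theorem 5.1(ii) or Theorem 5.2(i).

**Example 5.1** Let $X$ and $K$ be as in Example 4.1, and put $(Tx)_n=\sum_{k\le n}x_k$. Identity (9) still holds, so $T$ is monotone. Given $f\in\ell_\infty$, let $c=\sup_nf_n-1$ and

$$s_0=0,\qquad s_n=\max\{0,\,f_1-c,\dots,f_n-c\},\qquad x_n=s_n-s_{n-1}.$$

Since $s_n$ increases to 1, we have $x\in K$. Also $(Tx-f)_n=s_n-f_n\ge-c$, with equality whenever $x_n>0$. Hence $x\in S(f)$. Thus $T+N_K$ is onto, although $K$ is not weakly compact.
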